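# The cost of sparse polynomial controls for elliptic PDEs with lognormal random coefficients: a sharp variance threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control of an elliptic PDE with lognormal coefficient $e^\kappa$, with a quadratic tracking cost and an unconstrained, parameter-dependent control. Under a weighted summability condition on the modes of $\kappa$, truncated Hermite expansions of the optimal control are known to converge at a dimension-independent rate $N^{-s}$. We ask whether these truncations are nearly optimal when applied to the PDE. Under the same condition, the answer is governed by the essential supremum $\sigma^2$ of the pointwise variance of $\kappa$. If $\sigma^2<\pi/4$, the excess cost of every truncation is bounded by a multiple of its mean-square error raised to any positive power below $1-4\sigma^2/\pi$, and a-priori index sets give excess cost $O(N^{-2s})$. The exponent and the threshold are sharp for every such field whose modes are Lipschitz near almost every point. For these fields, if $\sigma^2>\pi/4$, there is a dense set of smooth targets for which the cost of the best $N$-term approximation grows at least like a power of $N$ along a subsequence. Projection onto an explicit ball restores excess cost $O(N^{-2s+o(1)})$ at every variance.

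## 1. Introduction

In PDE-constrained optimal control under uncertainty, the control is often allowed to depend on the realization of the random data. The optimal control is then a function of many, possibly infinitely many, parameters. To avoid solving an optimization problem for each realization, one replaces this function by a surrogate that is cheap to evaluate. A surrogate can be judged by its distance from the optimal control, or by the cost incurred when it drives the true system.

The first criterion is well understood. Dimension-independent rates of polynomial approximation were obtained in [11] for control problems with uniformly distributed parameters. For lognormal diffusion, Hermite approximation was analyzed in [10, 2] by real-variable methods and in [7] by holomorphy. Chen and Ghattas [5] extended the analysis of [2] to the optimality system of a distributed control problem. They obtained a rate $N^{-s}$ that depends on the decay of the modes of $\kappa$, but not on their overall amplitude.

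For a uniformly elliptic coefficient the two criteria are equivalent, because the excess cost is comparable to the mean-square error of the control. A lognormal coefficient, however, can amplify this error by the unbounded factor $e^{\|\kappa\|_\infty}$. Hölder's inequality would require higher moments of the error, and Hermite partial sums are not uniformly bounded in $L^k$ for $k>2$ [13]. Unboundedness of the coefficient is also a known obstacle for stochastic Galerkin discretizations of the state equation [8, 12]. Optimality gaps for approximate deterministic controls are studied in [6]. To our knowledge, the cost of a truncated Hermite expansion of the optimal control has not been examined.

In this work, we study this cost in the setting of [5]. Let $\sigma^2=\operatorname{ess\,sup}_x\operatorname{Var}\kappa(x)$ and
$$\tau_*=1-4\sigma^2/\pi .$$
We obtain three results under the summability assumption of [2, 5].

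- If $\sigma^2<\pi/4$, the excess cost is bounded by a multiple of the $\tau$-th power of the mean-square error, for $0<\tau<\tau_*$ and uniformly over all index sets. Suitable a-priori sets give the full rate $N^{-2s}$ (Theorem 3.1).
- If the modes are Lipschitz near almost every point, no exponent above $\tau_*$ is valid for all targets. If in addition $\sigma^2>\pi/4$, then after an arbitrarily small smooth perturbation of the target, the cost is unbounded in whatever order the series is summed term by term (Theorem 4.1).
- At every variance, projecting the polynomial onto a ball that is known from the data gives the rate $N^{-2s}$ up to a subalgebraic factor (Theorem 3.5).

We do not decide convergence at $\sigma^2=\pi/4$.

The threshold comes from two competing effects. The optimal control extends holomorphically while $\|\operatorname{Im}\kappa\|_\infty<\pi/2$, which determines the decay of its Hermite coefficients as in Hille's theory [9]. Offsetting the amplification of high-degree terms requires an extension up to $|\operatorname{Im}\kappa|=2\sigma^2$. The main difficulty is to exclude an extension beyond $\pi/2$ for a general field, where no explicit solution is available. We do this by a rescaling argument that leads to a Helmholtz equation with no square integrable solution. We also use a Gutzmer-type identity (cf. [14]), the complex form of the optimality system (cf. [3]), and Agmon's exponential weights [1].

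Section 2 presents the control problem. Section 3 contains the upper bounds for the cost, and Section 4 proves their sharpness. Two examples are given in Section 5, followed by conclusions in Section 6.

## 2. Problem setting

### 2.1. Lognormal random coefficients

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain and $V=H^1_0(D)$. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the norms of $L^2(D)$ and $L^\infty(D)$. Spaces are complexified when necessary. Let
$$\kappa(x,y)=\sum_{j\ge1}y_j\kappa_j(x),$$
where the $\kappa_j$ are real, bounded and measurable, and the $y_j$ are i.i.d. standard normal with joint law $\gamma$.

**Assumption 1.** For some $0<p<2$ and $q=2p/(2-p)$, there is a positive sequence $\boldsymbol\rho$ with $(\rho_j^{-1})\in\ell^q$ and
$$K:=\sup_{x\in D}\sum_j\rho_j|\kappa_j(x)|<\infty .$$

This assumption is in force throughout. We put
$$s=\frac1q=\frac1p-\frac12,\qquad \sigma^2=\Big\|\sum_j\kappa_j^2\Big\|_\infty<\infty,$$
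and exclude the trivial case $\sigma=0$. By the Borel–Cantelli lemma, $y_j/\rho_j\to0$ almost surely. We consider only such $y$, for which the series defining $\kappa$ converges uniformly. Moreover, $\mathbb E[e^{n\|\kappa\|_\infty}]<\infty$ for every $n$ [2, Theorem 2.1, Remark 2.2].

If $\rho_j\ge2K$ for all $j>m$, then for every $T>0$,
$$\exp\Big(2\Big\|\sum_{j>m}y_j\kappa_j\Big\|_\infty\Big)\le e^{2KT}\Big(1+\sum_{j>m}e^{|y_j|-T\rho_j}\Big).\tag{2.1}$$
Indeed, the exponent on the left is at most $\sup_{j>m}2K|y_j|/\rho_j$, and $2K|y_j|/\rho_j\le2KT+(|y_j|-T\rho_j)_+$.

The lower bounds need one more assumption.

**Assumption 2.** Almost every $x_0\in D$ is *regular*, meaning that each $\kappa_j$ is Lipschitz in a neighborhood of $x_0$. The neighborhood and the Lipschitz constant may depend on $j$.

Trigonometric, spline and Haar expansions all satisfy Assumption 2. The field itself need not be Lipschitz.

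### 2.2. Stochastic optimal control problem and excess cost

Let $A(y)=-\nabla\cdot(e^{\kappa(y)}\nabla\,\cdot\,):V\to V'$ and $G(y)=A(y)^{-1}$, so that $\|G(y)h\|\le Ce^{\|\kappa(y)\|_\infty}\|h\|$. Given real $f,u_d\in L^2(D)$ and $\beta>0$, we minimize
$$J(\tilde z)=\tfrac12\mathbb E\|G(f+\tilde z)-u_d\|^2+\tfrac\beta2\mathbb E\|\tilde z\|^2$$
over $\tilde z\in Z:=L^2_\gamma(\mathbb R^{\mathbb N},L^2(D))$. The optimal state and control $u(y),z(y)\in V$ solve
$$Au=f+z,\qquad \beta Az=u_d-u.\tag{2.2}$$
With $\lambda=\beta^{-1/2}$ and $w^\pm=z\mp i\lambda u$, this system is equivalent to
$$(A\pm i\lambda)w^\pm=\lambda^2u_d\mp i\lambda f.\tag{2.3}$$

**Lemma 2.1.** *Almost surely,*
$$\|z(y)\|\le M:=(\|f\|^2+\|u_d\|^2/\beta)^{1/2}.$$
*The excess cost $\mathcal E(\tilde z):=J(\tilde z)-J(z)$ satisfies*
$$\mathcal E(\tilde z)=\tfrac12\mathbb E\|G(\tilde z-z)\|^2+\tfrac\beta2\mathbb E\|\tilde z-z\|^2\le C\,\mathbb E\big[e^{2\|\kappa\|_\infty}\|\tilde z-z\|^2\big].\tag{2.4}$$
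*The solution of (2.2) is holomorphic in $\kappa\in L^\infty(D;\mathbb C)$ on the set $\|\operatorname{Im}\kappa\|_\infty<\pi/2$, where*
$$\|u\|_V+\|z\|_V\le Ce^{\|\operatorname{Re}\kappa\|_\infty}/\cos\|\operatorname{Im}\kappa\|_\infty.\tag{2.5}$$

*Proof.* The real part of the form in (2.3) is at least $e^{-\|\operatorname{Re}\kappa\|_\infty}\cos(\|\operatorname{Im}\kappa\|_\infty)\|\nabla w\|^2$. The Lax–Milgram lemma and holomorphy of operator inversion give the last assertion. For real $\kappa$, test (2.3) with $\overline{w^+}$ and take imaginary parts to get $\|z\|\le\|w^+\|\le M$. Finally, expand $J$ around $z$. The linear term vanishes for each $y$ because $G(u-u_d)+\beta z=0$. ∎

## 3. Cost of the sparse polynomial approximation

### 3.1. Hermite truncation and convergence of the cost

Let $\mathcal F$ be the set of finitely supported multi-indices, and let $H_\nu(y)=\prod_jH_{\nu_j}(y_j)$ be the orthonormal Hermite polynomials. For finite $\Lambda\subset\mathcal F$, define
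$$z_\nu=\mathbb E[zH_\nu],\qquad S_\Lambda z=\sum_{\nu\in\Lambda}z_\nu H_\nu .$$
By [5, Section 3], the best $N$-term sets satisfy $\|z-S_{\Lambda_N}z\|_Z\le CN^{-s}$ for every $\sigma$. We also use the weights
$$b_\nu=\prod_{j\ge1}\sum_{l=0}^r\binom{\nu_j}{l}\rho_j^{2l},\qquad r\in\mathbb N,\quad r>2/q.$$
For any positive sequence with $(\rho_j^{-1})\in\ell^q$, they satisfy [2, Lemma 5.1]
$$\sum_{\nu\in\mathcal F}b_\nu^{-q/2}<\infty.\tag{3.1}$$

**Theorem 3.1.** *Let Assumption 1 hold and let $\sigma^2<\pi/4$.*

*(a) For $0<\tau<\tau_*$ there is $C$ such that, for every finite $\Lambda\subset\mathcal F$,*
$$\mathcal E(S_\Lambda z)\le C\|z-S_\Lambda z\|_Z^{2\tau}.\tag{3.2}$$

*(b) Multiply $\boldsymbol\rho$ by a constant so that $\sqrt rK<\pi/2-2\sigma^2$. If $\Lambda_N$ consists of $N$ indices with the smallest $b_\nu$, then $\mathcal E(S_{\Lambda_N}z)\le CN^{-2s}$ with $C$ independent of $N$.*

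The proof rests on the weighted estimates below.

### 3.2. Weighted summability

For $t\ge0$ and a nonnegative sequence $\mathbf t$, set
$$\omega_n(t)=\sum_{l=0}^n\binom nl\frac{t^{2l}}{l!},\qquad \omega_\nu(\mathbf t)=\prod_j\omega_{\nu_j}(t_j),\qquad \langle\mathbf t\rangle=\Big\|\sum_jt_j|\kappa_j|\Big\|_\infty .$$
The function $\omega_n\ge1$ is nondecreasing. Since $l!\le r^l$ for $l\le r$, we have
$$b_\nu\le\omega_\nu(\sqrt r\boldsymbol\rho).\tag{3.3}$$

**Lemma 3.2.** *For $t,t'\ge0$, real $k\ge1$, $\zeta\in\mathbb C$ and a scalar standard normal $y$,*
$$\mathbb E[\cosh(ty)H_n(y)^2]=e^{t^2/2}\omega_n(t),\tag{3.4}$$
$$\omega_n(t)\omega_n(t')\le e^{tt'}\omega_n(t+t'),\qquad \omega_n(t)^k\le e^{k^2t^2/2}\omega_n(kt),\tag{3.5}$$
$$\omega_n(t)\ge c\,e^{2t'\sqrt n}\quad\text{if }t'<t,\text{ with }c=c(t,t')>0,\tag{3.6}$$
$$|H_n(\zeta)|\le2(1+n)^{1/4}\exp\big(|\zeta|^2/4+\sqrt n\,|\operatorname{Im}\zeta|\big).\tag{3.7}$$

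*Proof.* By symmetry and a Gaussian shift, the left side of (3.4) equals $e^{t^2/2}\mathbb E[H_n(y+t)^2]$. Now use
$$H_n(y+t)=\sum_l\binom nl^{1/2}\frac{t^l}{\sqrt{l!}}H_{n-l}(y).$$

For (3.5), work with the probability measure $H_n^2\,d\gamma$. Increasing functions of $|y|$ are positively correlated, and $\cosh(ty)\cosh(t'y)\le\cosh((t+t')y)$. This gives the first inequality. The second follows from Jensen's inequality and $\cosh^k(ty)\le\cosh(kty)$.

For (3.6) and large $n$, keep only the term $l=\lfloor t\sqrt n\rfloor$. It is at least $(1-l/n)^l(l^l/l!)^2\ge ce^{2l}/l$.

For (3.7) and $n\ge1$, apply Cauchy's estimate on $|v|=\sqrt n$ to $e^{v\zeta-v^2/2}=\sum_lH_l(\zeta)v^l/\sqrt{l!}$. On this circle,
$$\operatorname{Re}(v\zeta-v^2/2)\le n/2+(\operatorname{Re}\zeta)^2/4+\sqrt n|\operatorname{Im}\zeta|.$$
Conclude with $n!\le e\sqrt n(n/e)^n$. ∎

The next lemma is an all-orders version of the weighted estimates in [2, 5, 7].

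**Lemma 3.3.** *If $\langle\mathbf t\rangle<\pi/2$, then*
$$\sum_\nu\omega_\nu(\mathbf t)\|z_\nu\|^2\le C/\cos^2\langle\mathbf t\rangle,$$
*with $C$ independent of $\mathbf t$.*

*Proof.* By monotone convergence we may take $\mathbf t$ finitely supported. By (2.5), $h\mapsto z(y+h)$ is holomorphic near the polydisc $|h_j|\le t_j$, and is bounded on it by $Ce^{\|\kappa(y)\|_\infty}/\cos\langle\mathbf t\rangle$. Parseval's identity on the torus gives
$$\sum_\mu\frac{\mathbf t^{2\mu}}{(\mu!)^2}\|\partial^\mu z(y)\|^2\le\frac{Ce^{2\|\kappa(y)\|_\infty}}{\cos^2\langle\mathbf t\rangle}.$$
This bound justifies Gaussian integration by parts, which yields $\mathbb E\|\partial^\mu z\|^2=\mu!\sum_\nu\binom\nu\mu\|z_\nu\|^2$. Hence
$$\sum_\mu\frac{\mathbf t^{2\mu}}{(\mu!)^2}\mathbb E\|\partial^\mu z\|^2=\sum_\nu\omega_\nu(\mathbf t)\|z_\nu\|^2,\tag{3.8}$$
and the claim follows on taking expectations. ∎

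The same weights control the right side of (2.4), with $\langle\mathbf t\rangle$ only slightly larger than $2\sigma^2$.

**Lemma 3.4.** *For $\epsilon,T>0$ there is a countable family $\mathcal T$ of finitely supported nonnegative sequences, bounded in $\ell^2$, and there are numbers $c_{\mathbf t}>0$, such that*
$$\sup_{\mathbf t\in\mathcal T}\langle\mathbf t\rangle\le2\sigma^2+\epsilon,\qquad \sum_{\mathbf t\in\mathcal T}c_{\mathbf t}e^{T\boldsymbol\rho\cdot\mathbf t}<\infty,$$
*and every $\phi=\sum_\nu\phi_\nu H_\nu\in Z$ satisfies*
$$\mathbb E\big[e^{2\|\kappa\|_\infty}\|\phi\|^2\big]\le\sum_{\mathbf t\in\mathcal T}c_{\mathbf t}\sum_\nu\omega_\nu(\mathbf t)\|\phi_\nu\|^2.\tag{3.9}$$

*Proof.* Choose $\delta\in(0,1)$ with $(1+\delta)(2(1+\delta)\sigma^2+\delta)\le2\sigma^2+\epsilon$. Choose $m$ with $\rho_j\ge2K/\delta$ for $j>m$, so that $\|\kappa_j\|_\infty\le\delta$ for these $j$. Let $P$ be a finite subset of the sphere of radius $2(1+\delta)\sigma$ in $\mathbb R^m$ whose convex hull contains the concentric ball of radius $2\sigma$. By the Cauchy–Schwarz inequality,
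$$2\Big\|\sum_{j\le m}y_j\kappa_j\Big\|_\infty\le\max_{a\in P}a\cdot y .$$
Let $\mathbf e_j$ be the unit sequences. Using (2.1) with $2T+1$ in place of $T$, we obtain
$$e^{2\|\kappa(y)\|_\infty}\le C\sum_{a\in P}\Big(e^{a\cdot y}+\sum_{j>m}\sum_\pm e^{-(2T+1)\rho_j}e^{(a\pm\mathbf e_j)\cdot y}\Big).\tag{3.10}$$

To each vector $h=a$ or $h=a\pm\mathbf e_j$ in (3.10), associate $\mathbf t=((1+\delta)|h_i|)_i$. Then $\langle\mathbf t\rangle\le2\sigma^2+\epsilon$. For a polynomial $\phi$, a Gaussian shift, Taylor's formula, the Cauchy–Schwarz inequality and identity (3.8) for $\phi$ give
$$\mathbb E[e^{h\cdot y}\|\phi\|^2]=e^{|h|^2/2}\,\mathbb E\|\phi(y+h)\|^2\le\frac{e^{|h|^2/2}}{(1-(1+\delta)^{-2})^{m+1}}\sum_\nu\omega_\nu(\mathbf t)\|\phi_\nu\|^2 .$$
Here we used that $h$ has at most $m+1$ nonzero entries. The prefactor is bounded uniformly in $h$, and Fatou's lemma extends the resulting inequality to $\phi\in Z$.

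Thus (3.9) holds with $c_{\mathbf t}$ a fixed multiple of the corresponding coefficient in (3.10). For $h=a\pm\mathbf e_j$ we have $c_{\mathbf t}e^{T\boldsymbol\rho\cdot\mathbf t}\le Ce^{-\rho_j}$, which is summable. ∎

*Proof of Theorem 3.1.* By (2.4) and (3.9),
$$\mathcal E(S_\Lambda z)\le C\sum_{\mathbf t\in\mathcal T}c_{\mathbf t}\sum_{\nu\notin\Lambda}\omega_\nu(\mathbf t)\|z_\nu\|^2.\tag{3.11}$$

(a) Put $k=1/(1-\tau)$. Since $\tau<\tau_*$, we can choose $\epsilon$ with $k(2\sigma^2+\epsilon)<\pi/2$. Take $T=1$. By Hölder's inequality and (3.5), the inner sum in (3.11) is at most
$$\|z-S_\Lambda z\|_Z^{2\tau}\Big(C\sum_\nu\omega_\nu(k\mathbf t)\|z_\nu\|^2\Big)^{1-\tau}.$$
Lemma 3.3 bounds the last factor uniformly in $\mathbf t$.

(b) Take $T=\sqrt r$ and $\epsilon<\pi/2-2\sigma^2-\sqrt rK$. By (3.3) and (3.5),
$$b_\nu\omega_\nu(\mathbf t)\le e^{T\boldsymbol\rho\cdot\mathbf t}\omega_\nu(\mathbf t+\sqrt r\boldsymbol\rho).$$
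Hence (3.11) and Lemma 3.3 give $\mathcal E(S_\Lambda z)\le C\sup_{\nu\notin\Lambda}b_\nu^{-1}$. For $\Lambda=\Lambda_N$ this is at most $CN^{-2/q}$ by (3.1). ∎

### 3.3. Projected polynomial controls

Let $\Pi$ be the radial projection of $L^2(D)$ onto the ball of radius $M$ from Lemma 2.1. It is applied separately for each $y$ and requires no PDE solve.

**Theorem 3.5.** *Let Assumption 1 hold, with any $\sigma>0$. There is $C$ such that, whenever $\|\tilde z-z\|_Z\le\delta$ and $0<\delta<2M$,*
$$\mathcal E(\Pi\tilde z)\le C\delta^2\exp\big(4\sigma\sqrt{\ln(2M/\delta)}\big).$$
*In particular, the best $N$-term sets give $\mathcal E(\Pi S_{\Lambda_N}z)\le CN^{-2s}e^{4\sigma\sqrt{s\ln N}}$.*

*Proof.* Put $\phi=\Pi\tilde z-z$. Since $\Pi z=z$ and $\Pi$ is nonexpansive, $\|\phi\|_Z\le\delta$. Also $\|\phi(y)\|\le2M$.

The map $y\mapsto\|\kappa(y)\|_\infty$ is $\sigma$-Lipschitz along $\ell^2$. Gaussian concentration [4, Theorem 5.5], applied to the partial sums of $\kappa$, therefore gives $\mathbb Ee^{t\|\kappa\|_\infty}\le\exp(t\,\mathbb E\|\kappa\|_\infty+t^2\sigma^2/2)$ for $t>0$. Hölder's inequality with exponent $k>1$ yields
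$$\mathbb E\big[e^{2\|\kappa\|_\infty}\|\phi\|^2\big]\le Ce^{2k\sigma^2}\delta^2(2M/\delta)^{2/k},$$
with $C$ independent of $k$. Choose $k=1+\sqrt{\ln(2M/\delta)}/\sigma$ and use (2.4). ∎

## 4. Sharpness and divergence

### 4.1. Divergence of the cost

The effect of a single Hermite term on the state is measured by
$$d_\nu=\big(\mathbb E[\|G(y)z_\nu\|^2H_\nu(y)^2]\big)^{1/2}<\infty.$$
We show that for $\tau>\tau_*$ the following bound fails in general:
$$d_\nu\le C\|z_\nu\|^\tau\qquad\text{for all }\nu\text{ with }z_\nu\ne0.\tag{4.1}$$

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, with $\sigma>0$, and let $\tau>\tau_*$. There is a nonnegative $g\in C_c^\infty(D)$ with the following property. Fix any $\beta>0$ and $f,u_0\in L^2(D)$. For all $t\in\mathbb R$ with at most one exception, the problem with target $u_d=u_0+tg$ violates (4.1) for every $C$. For these targets:*

*(a) If $\tau>0$, there is no constant for which (3.2) holds for all finite $\Lambda$.*

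*(b) Suppose $\sigma^2>\pi/4$ and $\tau_*<\tau<0$. Let $(\Lambda_N)$ be any nested sequence with $|\Lambda_N|=N$ and $S_{\Lambda_N}z\to z$ in $Z$. Then*
$$\limsup_{N\to\infty}J(S_{\Lambda_N}z)=\infty.$$
*If moreover $\|z-S_{\Lambda_N}z\|_Z=O(N^{-s'})$ with $s'>0$, then*
$$\limsup_{N\to\infty}N^{-2s'|\tau|}J(S_{\Lambda_N}z)=\infty .$$

Part (b) applies with $s'=s$ to the best $N$-term sets of [5].

*Proof.* In Section 4.2 we show that (4.1) implies a decay property (4.5) of the coefficients $z_\nu$ (Lemma 4.2). The data $(f,u_d)$ with this property form a linear space. In Section 4.3 we construct $g$ such that $(0,g)$ lies outside this space for every $\beta$ (Lemma 4.4). Hence (4.1) cannot hold for two different values of $t$.

(a) Assume (3.2), and let $\Lambda$ increase to $\mathcal F\setminus\{\nu\}$. Then $z-S_\Lambda z\to z_\nu H_\nu$ in $Z$. Fatou's lemma and (2.4) give $d_\nu^2\le2C\|z_\nu\|^{2\tau}$, which is (4.1).

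(b) We treat the first assertion as the case $s'=0$. Assume $J(S_{\Lambda_N}z)\le CN^{2s'|\tau|}$. Every $\nu\notin\Lambda_1$ with $z_\nu\neq0$ enters at some step $N\ge2$, and then $z_\nu H_\nu=S_{\Lambda_N}z-S_{\Lambda_{N-1}}z$. Thus $\|z_\nu\|\le CN^{-s'}$ and
$$d_\nu\le\sqrt{2J(S_{\Lambda_N}z)}+\sqrt{2J(S_{\Lambda_{N-1}}z)}\le CN^{s'|\tau|}\le C\|z_\nu\|^\tau .$$
This is again (4.1). ∎

### 4.2. Local decay of the Hermite coefficients

We first make several choices, which depend only on the field and on $\tau$. Let $\tau^\pm=\max(\pm\tau,0)$. Since $\tau>\tau_*$, there is $\theta_1>0$ with $(1-\tau)\pi/2<\theta_1<2\sigma^2$. For $0<\theta_0<\pi/2$, put
$$\theta_2=\frac{\theta_1+(1+\tau^+)\theta_0}{2+\tau^-},\qquad \theta_3=\theta_0+\Big(1-\frac p2\Big)(\theta_2-\theta_0),\qquad \theta_4=\theta_0+\frac{\theta_3-\theta_0}{16}.$$
As $\theta_0\uparrow\pi/2$, all three tend to limits larger than $\pi/2$. Fix $\theta_0$ such that $\theta_4>\pi/2$. Then choose $\epsilon>0$ and $0<\sigma_0<\sigma$ with
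$$\theta_1<2\sigma_0^2,\qquad \theta_0\sigma/\sigma_0+\epsilon K<\pi/2.\tag{4.2}$$

By Assumption 2, there are a regular point $x_0$ and an integer $m$ such that
$$v:=\sum_{j\le m}\kappa_j(x_0)^2>\sigma_0^2,\qquad \rho_j\ge\max(2K,1/\epsilon)\quad\text{for }j>m.$$
Let $I=\{j\le m:\kappa_j(x_0)\ne0\}$ and $\eta_j=\kappa_j(x_0)/v$ for $j\in I$. A prime denotes the components in $I$, and a double prime the others. Define
$$\psi=\sum_{j\in I}\eta_j\kappa_j,\quad \kappa''=\sum_{j\notin I}y_j\kappa_j,\quad [\nu]=[\nu']=\sum_{j\in I}|\eta_j|\sqrt{\nu_j},\quad \omega''_\nu=\prod_{j\notin I}\omega_{\nu_j}(\epsilon\rho_j).$$
Then $\psi(x_0)=1$, and $\|\sum_{j\in I}|\eta_j\kappa_j|\|_\infty\le\sigma/\sigma_0$ by the Cauchy–Schwarz inequality.

Choose balls $B_3\Subset B_2\Subset B_1\Subset B_0\Subset D$ centered at $x_0$, with $B_0$ so small that on it $\psi$ is Lipschitz and
$$\kappa_j/\eta_j\ge\sigma_0^2\quad(j\in I),\qquad 2|\kappa_j|\le\epsilon\rho_j\quad(j\le m,\ j\notin I).\tag{4.3}$$

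By (4.2), Lemma 3.3 applies with $t_j$ slightly larger than $\theta_0|\eta_j|$ for $j\in I$, and $t_j=\epsilon\rho_j$ otherwise. With (3.6) it gives, for all data,
$$\sum_\nu\alpha_\nu<\infty,\qquad\text{where }\alpha_\nu:=e^{2\theta_0[\nu]}\omega''_\nu\|z_\nu\|^2.\tag{4.4}$$

**Lemma 4.2.** *If (4.1) holds, then*
$$\sup_\nu\ e^{\theta_2[\nu]}\|z_\nu\|_{H^{-1}(B_1)}<\infty.\tag{4.5}$$

*Proof.* Put $\mathfrak m(y)=\|e^{\kappa(y)}\|_{L^\infty(B_0)}$.

*Step 1.* For $h\in L^2(D)$, let $\phi=G(y)h$ and $\Phi=\mathfrak m(y)\|\phi\|$. Take $\chi\in C_c^\infty(B_0)$ with $0\le\chi\le1$ and $\chi=1$ on $B_1$. Testing $A\phi=h$ with $\chi^2\phi$ gives
$$\int\chi^2e^\kappa|\nabla\phi|^2\le C\mathfrak m\|\phi\|^2+2\|h\|\|\phi\|.$$
Therefore
$$\|h\|_{H^{-1}(B_1)}^2\le\|e^\kappa\nabla\phi\|_{L^2(B_1)}^2\le C\Phi^2+2\Phi\|h\|.$$
We use this if $\Phi\le\|h\|$, and $\|h\|_{H^{-1}(B_1)}\le C\|h\|$ otherwise. In both cases,
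$$\|h\|^2_{H^{-1}(B_1)}\le C\,\mathfrak m(y)\|G(y)h\|\,\|h\|,\tag{4.6}$$
with $C$ independent of $y$.

*Step 2.* Let $\mathbb E_\nu$ denote expectation under $H_\nu^2\,d\gamma$. Under this measure the $y_j$ are independent and symmetric. By (4.3),
$$\mathfrak m^{-2}\ge e^{-2\|\kappa''\|_{L^\infty(B_0)}}\prod_{j\in I}\mathbf 1_{\{\eta_jy_j\le0\}}\,e^{2\sigma_0^2|\eta_jy_j|}.$$
By (3.4), (3.6) and (4.2), the $j$-th factor has expectation at least
$$\tfrac12\omega_{\nu_j}(2\sigma_0^2|\eta_j|)\ge c\,e^{2\theta_1|\eta_j|\sqrt{\nu_j}}.$$
By (2.1) with $T=1$, (4.3) and (3.4),
$$\mathbb E_\nu e^{2\|\kappa''\|_{L^\infty(B_0)}}\le C\Big(1+\sum_{j>m}e^{-\rho_j}\omega_{\nu_j}(1)\Big)\prod_{j\le m,\ j\notin I}\omega_{\nu_j}(\epsilon\rho_j)\le C\omega''_\nu .$$
Independence and Jensen's inequality now give $\mathbb E_\nu[\mathfrak m^{-2}]\ge c\,e^{2\theta_1[\nu]}/\omega''_\nu$.

*Step 3.* Take $h=z_\nu\neq0$ in (4.6), divide by $\mathfrak m$, square, and apply $\mathbb E_\nu$. With (4.4), we obtain
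$$\|z_\nu\|_{H^{-1}(B_1)}^4\le Ce^{-2\theta_1[\nu]}\omega''_\nu\|z_\nu\|^2d_\nu^2\le Ce^{-2(\theta_0+\theta_1)[\nu]}d_\nu^2 .$$
By (4.1) and (4.4),
$$d_\nu^2\,\|z_\nu\|_{H^{-1}(B_1)}^{2\tau^-}\le C\|z_\nu\|^{2\tau^+}\le Ce^{-2\tau^+\theta_0[\nu]}.$$
Combining the two bounds and taking the root of order $4+2\tau^-$ proves (4.5). ∎

### 4.3. An obstruction to holomorphic extension

Fix a unit vector $\mathbf n\in\mathbb R^d$ and a nonzero, nonnegative $\varphi\in C_c^\infty(\{|\xi|<1\})$. Define
$$g(x)=\sum_{n\ge n_0}e^{-n^2}\varphi\big(4^n(x-x_n)\big),\qquad x_n=x_0+2^{-n}\mathbf n,\tag{4.7}$$
with $n_0\ge3$ so large that the support lies in $D$. Then $g\in C_c^\infty(D)$. On the ball $|x-x_n|<2^{-n-2}$, all terms except the $n$-th vanish.

For a Banach space $X$, let $\mathcal A(\theta;X)$ be the set of holomorphic maps $F:\{|\operatorname{Im}\zeta|<\theta\}\to X$ that satisfy a bound $\|F(\zeta)\|_X\le Ce^{C|\zeta|^2}$ on each narrower strip.

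**Lemma 4.3.** *Let $a\in L^\infty(B_3)$ be positive and continuous at $x_0$. There is no $w\in\mathcal A(\theta_4;H^1(B_3))$ such that*
$$-\nabla\cdot\big(ae^{\zeta\psi}\nabla w(\zeta)\big)-iw(\zeta)=g\quad\text{in }B_3,\qquad|\operatorname{Im}\zeta|<\theta_4.\tag{4.8}$$

*Proof.* Suppose that $w$ exists, and fix $\theta$ with $\pi/2<\theta<\min(\theta_4,\pi)$. Throughout, $n$ is large and constants are independent of $n$.

*Step 1.* Put $R_n=2^{n-3}$ and $t_n=\ln(16^na(x_0))$. For $\zeta$ in the rectangle $Q_n=\{|\operatorname{Re}\zeta|\le n,\ |\operatorname{Im}\zeta|\le\theta\}$, define
$$w_n(\zeta)(\xi)=e^{n^2}w(\zeta-t_n)(x),\qquad x=x_n+4^{-n}\xi,\quad|\xi|<2R_n .$$
Then
$$-\nabla\cdot(a_n\nabla w_n)-iw_n=\varphi,\qquad a_n=\frac{a(x)}{a(x_0)}\,e^\zeta\,e^{(\zeta-t_n)(\psi(x)-1)}.\tag{4.9}$$
Since $|\zeta-t_n|\le Cn$ and $|\psi(x)-1|\le C2^{-n}$, we have $a_n=e^\zeta(1+o(1))$ uniformly in $\xi$ and $\zeta$. The growth condition on $w$ gives, for some $C_0>0$,
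$$\|w_n(\zeta)\|_{L^2(|\xi|<2R_n)}\le e^{C_0n^2},\qquad\zeta\in Q_n.\tag{4.10}$$

*Step 2.* We improve (4.10) on the horizontal sides of $Q_n$. Since $e^{\pm i\theta}\ne i$, for each of these sides there are a unimodular number $\varpi$ and $c>0$ with
$$\operatorname{Re}(\varpi a_n)\ge c|a_n|,\qquad\operatorname{Re}(-i\varpi)\ge c .$$
Set $\delta_n=ce^{-n/2}/\sqrt8$ and
$$\chi(\xi)=e^{-\delta_n(|\xi|-R_n)_+}-e^{-\delta_nR_n}.$$
This weight vanishes at $|\xi|=2R_n$, and $|\nabla\chi|\le\delta_n(\chi+e^{-\delta_nR_n})$.

Multiply (4.9) by $\varpi\chi^2\overline{w_n}$, integrate, and take real parts. Absorb the mixed gradient term by Young's inequality, and use $|a_n|\le2e^n$. With $\|\cdot\|_2$ the norm of $L^2(|\xi|<2R_n)$, we get
$$\begin{aligned}c\|\chi w_n\|_2^2&\le\frac1c\int|a_n||\nabla\chi|^2|w_n|^2+\|\varphi\|_2\|\chi w_n\|_2\\&\le\frac c2\Big(\|\chi w_n\|_2^2+e^{-2\delta_nR_n}\|w_n\|_2^2\Big)+\|\varphi\|_2\|\chi w_n\|_2 .\end{aligned}$$
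Hence $\|\chi w_n\|_2\le e^{-\delta_nR_n}\|w_n\|_2+2\|\varphi\|_2/c$. Now $\delta_nR_n$ is a positive multiple of $(2/\sqrt e)^n$, which grows faster than $n^2$. By (4.10),
$$\|w_n(\zeta)\|_{L^2(|\xi|<R_n)}\le C\qquad\text{for }\zeta\in Q_n,\ \operatorname{Im}\zeta=\pm\theta.\tag{4.11}$$

*Step 3.* Consider the holomorphic map $\zeta\mapsto e^{-C_0\zeta^2}w_n(\zeta)$ with values in $L^2(|\xi|<R_n)$. It is bounded uniformly in $n$ on the vertical sides of $Q_n$ by (4.10), and on the horizontal sides by (4.11). The maximum principle gives
$$\|w_n(i\pi/2)\|_{L^2(|\xi|<R_n)}\le C.$$

At $\zeta=i\pi/2$ we have $a_n\to i$ uniformly. Caccioppoli's inequality therefore bounds $w_n(i\pi/2)$ in $H^1$ on each fixed ball. A subsequence converges weakly in $H^1_{\rm loc}$ to some $w_\infty\in L^2(\mathbb R^d)$ with
$$-i\Delta w_\infty-iw_\infty=\varphi .$$
Taking Fourier transforms, $i(|k|^2-1)\widehat{w_\infty}(k)=\hat\varphi(k)$. But for $|k|\le3/2$,
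$$\operatorname{Re}\hat\varphi(k)=\int\varphi(\xi)\cos(k\cdot\xi)\,d\xi\ge\cos(3/2)\int\varphi>0.$$
So $\widehat{w_\infty}$ is not square integrable near $|k|=1$, a contradiction. ∎

**Lemma 4.4.** *For $f=0$, $u_d=g$ and any $\beta>0$, property (4.5) fails.*

*Proof.* Assuming (4.5), we construct a solution of (4.8) in three steps.

*Step 1.* We freeze the variables $y''$. By (4.4), (4.5) and the identity $2\theta_3=(2-p)\theta_2+p\theta_0$,
$$\|z_\nu\|^2_{H^{-1}(B_1)}\le Ce^{-2\theta_3[\nu]}(\alpha_\nu/\omega''_\nu)^{p/2}.$$
By Hölder's inequality,
$$\sum_{\nu''}(\alpha_\nu/\omega''_\nu)^{p/2}\le\Big(\sum_\nu\alpha_\nu\Big)^{p/2}\Big(\sum_{\nu''}(\omega''_\nu)^{-q/2}\Big)^{1-p/2}.$$
The right side is finite by (4.4), and by (3.1) and (3.3) applied to $\epsilon\boldsymbol\rho/\sqrt r$. It does not depend on $\nu'$.

Let $z^{\nu'}(y'')=\mathbb E_{y'}[z(y',y'')H_{\nu'}(y')]$. Parseval's identity in $y''$ gives
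$$\mathbb E\|z^{\nu'}\|_{H^{-1}(B_1)}^2\le Ce^{-2\theta_3[\nu']}.$$
Since $I$ is finite and all $\eta_j$ are nonzero, it follows that for almost every $y''$,
$$\sum_{\nu'}e^{\theta[\nu']}\|z^{\nu'}(y'')\|_{H^{-1}(B_1)}<\infty\qquad\text{for all }\theta<\theta_3.\tag{4.12}$$
Fix such a $y''$ with $y_j/\rho_j\to0$, and put $a_0=e^{\kappa''}$. By uniform convergence, $a_0$ is bounded above and away from zero, and is continuous at $x_0$.

Let $u(\zeta),z(\zeta)$ solve (2.2) with coefficient $a_0e^{\zeta\psi}$, which corresponds to $y'=\zeta\eta$. By (2.5) and (4.2), both lie in $\mathcal A(\theta_0;V)$. By (3.7) and (4.12), the series $\sum_{\nu'}z^{\nu'}(y'')H_{\nu'}(y')$ converges in $H^{-1}(B_1)$, locally uniformly in real $y'$. Its sum equals the continuous function $z(\cdot,y'')$ almost everywhere, hence everywhere. Substituting $y'=\zeta\eta$ and using (3.7) again, we see that $z$ extends to an element of $\mathcal A(\theta_3;H^{-1}(B_1))$.

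*Step 2.* We trade width of the strip for spatial regularity. Let $A_0=-\nabla\cdot(a_0\nabla\,\cdot\,)$ and $X=\{h\in V:A_0h\in L^2(B_0)\}$, with the graph norm. Write $A(\zeta)$ for the operator with coefficient $a_0e^{\zeta\psi}$. Since $\psi$ is Lipschitz on $B_0$,
$$A_0h=e^{-\zeta\psi}A(\zeta)h+\zeta a_0\nabla\psi\cdot\nabla h\quad\text{in }B_0 .$$
Thus (2.2) shows that $u,z\in\mathcal A(\theta_0;X)$.

Let $k\in\{1,2\}$ and take a ball $B'$ with $B_{k+1}\Subset B'\Subset B_k$. Pairing $h$ and $A_0h$ with cutoff multiples of $\bar h$ gives
$$\|h\|^2_{L^2(B')}\le C\|h\|_{H^{-1}(B_k)}\|h\|_X,\qquad\|h\|^2_{H^1(B_{k+1})}\le C\|h\|_{L^2(B')}\|h\|_X .$$
Therefore
$$\|h\|_{H^1(B_{k+1})}\le C\|h\|_{H^{-1}(B_k)}^{1/4}\|h\|_X^{3/4}.\tag{4.13}$$

We deduce the following claim: *if $F\in\mathcal A(\theta_0;X)$ extends to $\mathcal A(\theta_0+\Delta;H^{-1}(B_k))$ for some $\Delta>0$, then it extends to $\mathcal A(\theta_0+\Delta/4;H^1(B_{k+1}))$.*

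To see this, take $0<\theta<\theta_0$ and $0<\theta'<\theta_0+\Delta$. Let $L$ exceed the growth constants of $F$ on the two corresponding closed strips, and set
$$\hat F(t)=\int_{\mathbb R}e^{-L\zeta^2-it\zeta}F(\zeta)\,d\zeta,\qquad t\in\mathbb R.$$
Shifting the contour gives $\|\hat F(t)\|_X\le Ce^{-\theta|t|}$ and $\|\hat F(t)\|_{H^{-1}(B_k)}\le Ce^{-\theta'|t|}$. By (4.13),
$$\|\hat F(t)\|_{H^1(B_{k+1})}\le Ce^{-(3\theta+\theta')|t|/4}.$$
Fourier inversion extends $F$ to $\mathcal A((3\theta+\theta')/4;H^1(B_{k+1}))$. These extensions agree by the identity theorem, which proves the claim.

*Step 3.* Put $\Delta=\theta_3-\theta_0$. By Steps 1 and 2, $z$ extends to $\mathcal A(\theta_0+\Delta/4;H^1(B_2))$. Then $u=g-\beta A(\zeta)z$ extends to $\mathcal A(\theta_0+\Delta/4;H^{-1}(B_2))$. A second application of Step 2 extends $u$ to $\mathcal A(\theta_4;H^1(B_3))$.

Consequently $w=(z+i\lambda u)/\lambda$ belongs to $\mathcal A(\theta_4;H^1(B_3))$. By (2.3) and the identity theorem, it solves (4.8) with $a=a_0/\lambda$. This contradicts Lemma 4.3. ∎

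## 5. Examples

*One constant mode.* Divergence also occurs for very simple data. Let $\kappa=\sigma y_1$ and $f=0$, and let $u_d$ be a Dirichlet eigenfunction of $-\Delta$ with eigenvalue $\mu$. By (2.2) and (3.4),
$$z(y_1)=\frac{\mu e^{\sigma y_1}}{1+\beta\mu^2e^{2\sigma y_1}}\,u_d,\qquad d_n^2=\mu^{-2}e^{2\sigma^2}\omega_n(2\sigma)\|z_n\|^2 .$$
If the partial sums have bounded cost, then $(d_n)$ is bounded. By (3.6) and (3.7), $z$ is then holomorphic for $|\operatorname{Im}y_1|<2\sigma$. However, $z$ has poles with $|\operatorname{Im}y_1|=\pi/(2\sigma)$. So the cost is unbounded for every $\beta>0$ once $\sigma^2>\pi/4$. These poles are created by the optimization, since the uncontrolled solution for any fixed source is entire in $y_1$.

*The test field of [5].* On $D=(0,1)$, let $\kappa_j=\frac12j^{-\alpha}\sin(\pi jx)$ with $\alpha>1$. Both assumptions hold, and $\sigma^2\le\pi^2/24<\pi/4$. By Theorem 3.1, every sequence of truncations that converges in $Z$ also converges in cost. If the factor $\frac12$ is removed, the rate $s$ is unchanged, but $\sigma^2\ge1>\pi/4$ and Theorem 4.1(b) applies. That theorem permits one exceptional value of $t$, so it does not settle the case of the particular target used in [5].

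## 6. Conclusion

We have shown that mean-square accuracy of a Hermite truncation does not by itself make it a good control for a lognormal elliptic PDE. Under Assumption 1, convergence of the cost follows when $\sigma^2<\pi/4$. Under Assumptions 1 and 2, this threshold and the exponent $1-4\sigma^2/\pi$ are sharp for each individual field, independently of the domain and of the regularization parameter. A projection onto an explicit ball removes the divergence at every variance. Convergence at $\sigma^2=\pi/4$, and the validity of (3.2) at $\tau=\tau_*$, remain open. It would also be of interest to determine the corresponding thresholds for sparse interpolation and least-squares surrogates.
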